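# Local excessive gap technique for minimizing convex formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the composition rules which certify the convexity of a formula are enough to beat the black-box complexity bounds. Let $f$ be any formula built from affine functions by sums, positive multiples and maxima. We give a deterministic method which minimizes $f$ over a Euclidean ball or a cube with error $\tilde O(V/k)$ after $k$ iterations, each of cost proportional to the length of the formula. Here $V$ is the variation of $f$ on the concentric set three times as large. The dimension and the length of the formula enter only through logarithms, and the global Lipschitz constant does not enter. In high dimension, the black-box bounds are of order $V/\sqrt k$ for the ball and $V$ for the cube. If subexpressions are shared, our estimate is multiplied by the cube of the nesting depth of the maxima. We also treat numerically stable formulas of any depth whose atoms are arbitrary convex functions of at most $q$ variables, monotone in their non-affine arguments. For these, accuracy $\epsilon$ is reached with $\tilde O(qV/\epsilon)$ matrix-vector products, not counting the work inside the atoms.

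**Keywords:** Convex optimization, non-smooth optimization, structural optimization, disciplined convex programming, adaptive smoothing, complexity theory.

## 1 Introduction

**Motivation.** Nesterov [16, 17] proved that a function of the form
$$f(x)=\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)\} \tag{1.1}$$
can be minimized at the rate $O(1/k)$, although black-box methods cannot do better than $O(1/\sqrt k)$ [15]. It is natural to ask how general this effect is. We usually know that a function is convex because it is assembled from simple convex atoms by sums, maxima and monotone compositions [8]. Does such a certificate always give a faster method?

Rewriting the formula as (1.1) does not answer the question, because the two rates have different constants. The black-box bound depends only on the behavior of $f$ near the feasible set. The bound of [17] contains the factor $\|A\|\sqrt{D_2/\sigma_2}$, where $D_2$ and $\sigma_2$ are the range and the convexity parameter of a prox-function of $Q_2$. If (1.1) holds on the whole space, this factor is at least of the order of the diameter of the set of all subgradients. For
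$$f(x)=\sum_{i=1}^n\max\{0,|x^{(i)}|-\tfrac12\}$$
the Euclidean diameter of that set is $2\sqrt n$, whereas $0\le f\le\frac92$ on the ball of radius 3. Thus the faster rate may come with a polynomial loss in the dimension.

We remove this loss. Let $Q$ be a closed convex set of diameter at most $D$ in the norm
$$\|x\|=\max_{1\le i\le m}\|B_ix\|_2 , \tag{1.2}$$
where $B_i$ are given matrices. This covers the Euclidean norm ($m=1$) and the $\ell_\infty$-norm ($m=n$). Our estimates are stated in terms of any number $V>0$ such that
$$f(y+d)-f(y)\le V\qquad\text{for all } y\in Q,\ \|d\|\le D. \tag{1.3}$$
If $f$ is $L$-Lipschitz on the $D$-neighborhood of $Q$, we can take $V=LD$. We prove the following bounds for finding an $\epsilon$-solution.

1. For a circuit of sums, positive multiples and maxima, in which the maxima are nested to depth $H$, it suffices to make $\tilde O(H^3V/\epsilon)$ iterations. Each consists of a constant number of sweeps over the circuit and one weighted projection onto $Q$ (Theorem 2).
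2. For a formula in these operations, the dependence on the depth disappears (Corollary 1).
3. For a numerically stable formula of any depth, with arbitrary convex atoms of at most $q$ variables composed monotonically, it suffices to make $\tilde O(qV/\epsilon)$ matrix-vector products (Theorem 3). Here we do not claim that the remaining work is small. By [14], the power of $\epsilon$ is optimal for deterministic methods.

The lower bounds of [15] are attained on maxima of affine functions, so they concern the same class and the same constant $V$. They require about $\min\{n,V^2/\epsilon^2\}$ oracle calls on the ball. On the cube they require about $n$ calls already when $\epsilon$ is a small constant fraction of $V$. In the latter case the formula reduces the dependence on the dimension from linear to polylogarithmic.

**Related work.** Smoothing and primal-dual schemes for composed functions are studied in [1, 9, 13, 23]. Their constants are assembled from bounds on the separate layers or on the size of the dual set. The method of [11] makes $O(1/\epsilon)$ iterations, but each solves a minimax subproblem for the whole function. For a single maximum over a cube, Sherman [19] obtained the bound $\tilde O(1/\epsilon)$ by area convexity, using also products with $|A|$; see [10] for a refinement. For a single maximum over a Euclidean ball, $\tilde O(\epsilon^{-2/3})$ products suffice [12], which is better than our bound in that case.

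Our method maintains an analogue of the excessive gap condition of [17] at every node of the circuit. Each node has its own smoothness parameter, determined by the steps actually made. Several ingredients come from earlier work:

- running a separate online procedure at each node [6];
- exponential weights with a second-order correction and a prediction [3, 20];
- alternating a predictive dual step with a proximal primal step [22];
- bounding regret by a Rademacher average of the observed sequence [7];
- updating the primal metric from the movement of the iterates [5];
- contracting the feasible set towards the current point [4];
- reducing the depth of formulas, which goes back to [2].

The new steps are Lemma 2, whose inequality passes through a node with only an additive loss, and Theorem 1, which bounds all smoothness parameters by values of the node functions near $Q$.

Section 2 describes the model. Section 3 introduces the local excessive gap condition, and Section 4 bounds the smoothness parameters. The primal step is given in Section 5 and the rate of convergence in Section 6. Section 7 deals with arbitrary atoms. Section 8 derives the rate $\tilde O(1/k^2)$ under quadratic growth and gives an example.

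**Notation.** We work in $R^n$ with the standard scalar product, and $\|\cdot\|$ always means the norm (1.2). Arithmetic operations, $\exp$, $\ln$ and square roots are exact and have unit cost. The sign $\tilde O$ hides fixed powers of the logarithms of $m$, of the size of the circuit, and of the numerical parameters in the statement.

## 2 Model of the problem

Our problem is
$$f^*=\min_x\{f(x):\ x\in Q\}, \tag{2.1}$$
where $Q$, $D$ and $V$ are as in (1.2), (1.3).

A *circuit* is an ordered list of nodes. Node $g$ has its own finite non-empty set $J_g$ of *pieces* and computes the convex function
$$f_g(x)=\max_{j\in J_g}c_j(x),\qquad c_j(x)=\langle a_j,x\rangle+b_j+\sum_{i<g}w_{ji}f_i(x),\qquad w_{ji}\ge0. \tag{2.2}$$
The objective is $f=f_o$, where $o$ is the last node. Node $g$ *uses* node $i$ if $w_{ji}>0$ for some $j\in J_g$. We discard all nodes which $o$ does not use, directly or indirectly.

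A node is *branching* if $|J_g|\ge2$. The *height* of $g$ is the largest number of branching nodes in a chain which starts at $g$ and in which every node uses the next one. We fix an integer $H\ge1$ bounding all heights and a number $r\ge\max_g|J_g|$.

Let $s$ be the total number of nodes, pieces and non-zero weights, and let $A$ be the matrix with rows $a_j$. We access $A$ only by multiplying vectors by $A$ and $A^T$.

It is convenient to center the circuit at a point $y\in Q$. For every node choose a piece $j(g)$ which is active at $y$. For $j\in J_g$ put
$$p_g=a_{j(g)}+\sum_iw_{j(g)i}\,p_i,\qquad \bar a_j=a_j+\sum_iw_{ji}p_i-p_g,\qquad \gamma_j=f_g(y)-c_j(y)\ge0 .$$
Then the functions $G_g(d)=f_g(y+d)-f_g(y)-\langle p_g,d\rangle$ satisfy
$$G_g(d)=\max_{j\in J_g}\bar c_j(d),\qquad \bar c_j(d)=\langle\bar a_j,d\rangle-\gamma_j+\sum_iw_{ji}G_i(d). \tag{2.3}$$
We have $G_g(0)=0$, $\bar a_{j(g)}=0$ and $\gamma_{j(g)}=0$. By induction, $G_g\ge0$. In other words, $p_g$ is a subgradient of $f_g$ at $y$.

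The vectors $p_g$ and $\bar a_j$ are never formed. Given $Av$, one sweep over the circuit yields all the numbers $\langle p_g,v\rangle$ and $\langle\bar a_j,v\rangle$.

## 3 Local excessive gap condition

Fix $y\in Q$ and an integer $T\ge3$, and set
$$N=(10H+1)T,\qquad \kappa=\ln(4rT). \tag{3.1}$$
We describe a dual procedure which receives arbitrary points $d_1,\dots,d_T$, one at a time. Before it sees $d_t$, it produces an affine minorant of every function $G_g$. We write $d_0=0$ and $v_t=d_t-d_{t-1}$.

On the cone $|\delta|\le\mu/2$ define
$$\psi(\mu,\delta)=\mu\ln(1+\delta/\mu),\qquad\psi(0,0)=0 .$$
This function is concave and positively homogeneous, hence superadditive. It is non-decreasing in $\mu$, and for $\mu>0$
$$\delta-\delta^2/\mu\le\psi(\mu,\delta)\le\delta . \tag{3.2}$$

Each node keeps a number $Y_g^t$ and a *smoothness parameter* $\mu_g^t$, with $Y_g^0=\mu_g^0=0$. For each piece they determine
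$$\nu_j^t=\Big(\sum_{l\le t}\langle\bar a_j,v_l\rangle^2\Big)^{1/2},\qquad \hat\mu_j^t=2\nu_j^t+\sum_iw_{ji}\mu_i^t,$$
$$S_j^t=\Big\langle\bar a_j,\sum_{l\le t}d_l\Big\rangle-(N+t)\gamma_j-\nu_j^t+\sum_iw_{ji}Y_i^t . \tag{3.3}$$
After division by $N+t$, the numbers $S_j^t$ and $Y_g^t$ serve as estimates of $\bar c_j$ and $G_g$ at the point $\frac1{N+t}\sum_{l\le t}d_l$.

Step $t$ consists of two sweeps, both in the order of the nodes. We omit the index $t$ on quantities which are recomputed at every step.

**Sweep A (before $d_t$ is known).** At node $g$, for $j\in J_g$, set
$$\hat\ell_j(d)=\langle\bar a_j,d\rangle-\gamma_j+\sum_iw_{ji}\ell_i(d),\qquad P_j=S_j^{t-1}+\hat\ell_j(d_{t-1}),$$
$$P_g^*=\max_{j\in J_g}P_j,\qquad J_g'=\{j\in J_g:\ P_j\ge P_g^*-\kappa\mu_g^{t-1}\}.$$
Let $u$ be the probability vector supported on $J_g'$ and proportional there to $\exp(P_j/\mu_g^{t-1})$. If $\mu_g^{t-1}=0$, let $u$ be uniform on $J'_g$. Set $\ell_g=\sum_ju_j\hat\ell_j$.

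**Sweep B (after $d_t$ is known).** At node $g$ set
$$\hat\delta_j=\hat\ell_j(d_t)-\hat\ell_j(d_{t-1}),\qquad \delta_g=\sum_ju_j\hat\delta_j,$$
$$\mu_g^t=\max\Big\{\mu_g^{t-1},\ \max\{\hat\mu_j^t:\ j\in J_g,\ P_j+\kappa\hat\mu_j^t\ge P_g^*\}\Big\}, \tag{3.4}$$
$$Y_g^t=Y_g^{t-1}+\ell_g(d_{t-1})+\psi(\mu_g^t,\delta_g). \tag{3.5}$$

The condition in (3.4) prevents steep pieces which lie far below the maximum from increasing $\mu_g$.

By induction over the nodes, $\hat\ell_j\le\bar c_j\le G_g$ and $\ell_g\le G_g$. So Sweep A produces the affine function
$$\phi_t(x)=f(y)+\langle p_o,x-y\rangle+\ell_o(x-y)\le f(x). \tag{3.6}$$
This is the function obtained from (2.2) when every maximum is replaced by the average with weights $u$. Its gradient is computed by one backward sweep and one multiplication by $A^T$. The other computations of the step need only $Av_t$. Thus a step costs $O(s+n)$ operations and two matrix-vector products.

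**Lemma 1** *At every step, for every node $g$ and every $j\in J_g$, we have $|\hat\delta_j|\le\frac12\hat\mu_j^t$ and $|\delta_g|\le\frac12\mu_g^t$. If $j\in J'_g$, then $\hat\mu_j^t\le\mu_g^t$. Moreover, for all $j\in J_g$,*
$$S_j^t\le P_j+\psi(\hat\mu_j^t,\hat\delta_j). \tag{3.7}$$

**Proof:**
We use induction over the nodes. Put $\alpha=\langle\bar a_j,v_t\rangle$. Then $|\alpha|\le\nu_j^t$ and $\hat\delta_j=\alpha+\sum_iw_{ji}\delta_i$, which gives the bound on $\hat\delta_j$.

If $j\in J_g'$, then either $\hat\mu_j^t\le\mu_g^{t-1}$, or $j$ satisfies the condition in (3.4). In both cases $\hat\mu_j^t\le\mu_g^t$. Averaging with the weights $u$ gives the bound on $\delta_g$.

If $\nu_j^t>0$, then $\nu_j^t-\nu_j^{t-1}\ge\alpha^2/(2\nu_j^t)$. Hence, by (3.2),
$$\alpha-(\nu_j^t-\nu_j^{t-1})\le\psi(2\nu_j^t,\alpha).$$
This also holds when $\nu_j^t=0$. By (3.3), (3.5) and superadditivity,
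$$S_j^t-P_j=\alpha-(\nu_j^t-\nu_j^{t-1})+\sum_iw_{ji}\psi(\mu_i^t,\delta_i)\le\psi(\hat\mu_j^t,\hat\delta_j).\qquad\Box$$

The procedure maintains the following *local excessive gap condition*:
$$\boxed{\ \max_{j\in J_g}S_j^t-\kappa\mu_g^t\ \le\ Y_g^t\ } \tag{3.8}$$
As in [17], the left side is a maximum lowered by a smoothing term, and the right side is formed from dual information.

**Lemma 2** *For every node and every $t=1,\dots,T$, condition (3.8) holds. In addition, at step $t$,*
$$P_g^*-\kappa\mu_g^{t-1}\le Y_g^{t-1}+\ell_g(d_{t-1}). \tag{3.9}$$

**Proof:**
Fix $g$ and define
$$\Phi(\mu,S)=\mu\ln\Big(\frac1{|J_g|}\sum_{j\in J_g}e^{S_j/\mu}\Big),\qquad\Phi(0,S)=\max_jS_j .$$
This function is non-increasing in $\mu$ and is at least $\max_jS_j-\mu\ln r$. Put $\Phi_t=\Phi(\mu_g^t,S^t)$. Then $\Phi_0=\max_j(-N\gamma_j)=0$.

Consider step $t$, and write $\mu'=\mu_g^{t-1}$ and $\mu=\mu_g^t$. Suppose first that $\mu'>0$. Let
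$$Z=\sum_{j\in J_g'}e^{P_j/\mu'},\qquad \Phi'=\mu'\ln(Z/|J_g|).$$
In $\Phi_{t-1}$ we drop the terms outside $J_g'$ and apply Jensen's inequality:
$$\Phi_{t-1}\ge\Phi'+\mu'\ln\sum_ju_je^{-\hat\ell_j(d_{t-1})/\mu'}\ge\Phi'-\ell_g(d_{t-1}).$$
Since $Z\ge e^{P_g^*/\mu'}$, we obtain
$$P_g^*-\mu'\ln r\le\Phi'\le\Phi_{t-1}+\ell_g(d_{t-1}). \tag{3.10}$$

Now we bound the new values $S_j^t$. For $j\in J_g'$, Lemma 1 gives $S_j^t\le P_j+\psi(\mu,\hat\delta_j)$. For $j\notin J_g'$ we claim that
$$S_j^t\le P_g^*-\kappa\mu'+\tfrac12\mu . \tag{3.11}$$
By Lemma 1, $S_j^t\le P_j+\frac12\hat\mu_j^t$. If $\hat\mu_j^t\le\mu$, the claim follows from the definition of $J_g'$. Otherwise $j$ violates the condition in (3.4), and
$$S_j^t\le P_g^*-(\kappa-\tfrac12)\hat\mu_j^t\le P_g^*-(\kappa-\tfrac12)\mu ,$$
which again implies (3.11).

Let $\rho=\mu/\mu'\ge1$. The numbers $1+\hat\delta_j/\mu$, $j\in J_g'$, and their average $1+\delta_g/\mu$ lie in $[\frac12,\frac32]$. Since $\frac32\le\sqrt e\le2$,
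$$\begin{aligned}
\frac1Z\sum_{j\in J_g}e^{S_j^t/\mu'}&\le\sum_{j\in J'_g}u_j\Big(1+\frac{\hat\delta_j}{\mu}\Big)^{\rho}+re^{\rho/2-\kappa}\\
&\le e^{(\rho-1)/2}\Big(1+\frac{\delta_g}\mu+\frac{\sqrt e}{4T}\Big)\le e^{(\rho-1)/2}\Big(1+\frac{\delta_g}\mu\Big)\Big(1+\frac1T\Big).
\end{aligned}$$
We also have $\Phi_t\le\Phi(\mu',S^t)$ and
$$\mu'\ln(1+\delta_g/\mu)\le\psi(\mu,\delta_g)+(\mu-\mu')\ln2 .$$
As $\frac12+\ln2\le\frac65$, it follows that
$$\Phi_t\le\Phi'+\psi(\mu,\delta_g)+\tfrac65(\mu-\mu')+\mu'/T . \tag{3.12}$$

If $\mu'=0$, put $\Phi'=P_g^*$. Then (3.10) holds because $u$ is supported on the maximizers of $P_j$. The bounds on $S_j^t$ given above remain valid and show that $\Phi_t\le P_g^*+\frac12\mu$. Since $\psi(\mu,\delta_g)\ge-\mu\ln2$, inequality (3.12) holds too.

Summing (3.10) and (3.12) over the steps, we get $\Phi_t\le Y_g^t+\frac{11}5\mu_g^t$ for $0\le t\le T$. Finally, $\kappa\ge\ln r+\frac{11}5$ because $T\ge3$. This gives (3.8) and, together with (3.10), also (3.9). $\Box$

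## 4 Bounding the smoothness parameters

Let $\xi_1,\dots,\xi_T$ be independent uniform random signs. They appear only in the proofs. In this section we assume that, for some $\beta\ge1$,
$$\|d_t\|\le D\quad(1\le t\le T),\qquad \mathrm{Prob}\Big\{\Big\|\sum_t\xi_tv_t\Big\|>\beta D\Big\}\le\frac1{25}. \tag{4.1}$$
Let $z=\frac1\beta\sum_t\xi_tv_t$ if this vector has norm at most $D$, and let $z=0$ otherwise. We measure the nonlinearity of node $g$ by
$$\Delta_g=\frac12\,\mathbb E\,G_g(z)+\frac1{4T}\sum_{t=1}^T\big[G_g(d_t)+G_g(-d_t)\big].$$
This is the mean of $G_g\ge0$ under a symmetric probability measure on the ball of radius $D$. The measure is the same for all nodes, and linear functions have zero mean. Therefore
$$\Delta_o\le V,\qquad\sum_{t=1}^TG_g(d_t)\le4T\Delta_g . \tag{4.2}$$

The next lemma shows that a piece can be steep only if its gap $\gamma_j$ is large.

**Lemma 3** *Under (4.1), for every $j\in J_g$,*
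$$\sum_iw_{ji}\Delta_i\le\Delta_g+\gamma_j,\qquad\nu_j^T\le8\beta(\Delta_g+\gamma_j). \tag{4.3}$$

**Proof:**
The first inequality is the mean of $\bar c_j\le G_g$ under the above measure.

For the second, let $X=\sum_t\xi_t\langle\bar a_j,v_t\rangle$ and $\nu=\nu_j^T$, so that $\mathbb EX^2=\nu^2$. Khintchine's inequality with the best constant [21] states that $\mathbb E|X|\ge\nu/\sqrt2$. By the Cauchy–Schwarz inequality, the exceptional event in (4.1) contributes at most $\nu/5$ to $\mathbb E|X|$. Hence $\mathbb E|\langle\bar a_j,z\rangle|\ge\nu/(2\beta)$.

By (2.3), $\max\{\langle\bar a_j,z\rangle,0\}\le G_g(z)+\gamma_j$. Since $z$ is symmetric, taking expectations gives $\nu/(4\beta)\le2\Delta_g+\gamma_j$. $\Box$

On the other hand, the term $-N\gamma_j$ in (3.3) keeps pieces with a large gap away from the maximum. Together these facts give the main estimate.

**Theorem 1** *Let the sequence $d_1,\dots,d_T$ satisfy (4.1), and let $T\ge C:=87\kappa\beta H^2$. Put $\bar d=\frac1{N+T}\sum_td_t$. Then*
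$$(N+T)\big[f(y+\bar d)-f(y)\big]\le\sum_{t=1}^T\big[\phi_t(y+d_t)-f(y)\big]+CV . \tag{4.4}$$
*Moreover, for every $t$,*
$$|\langle\nabla\phi_t-p_o,v_t\rangle|\le\tfrac12TV. \tag{4.5}$$

**Proof:**
Let $\theta=1+\frac1H$, and for $0\le h\le H$ define
$$M_h=16\beta h\theta^h,\qquad C_h=\kappa(h+1)M_h .$$
For $h\ge1$ we have
$$\theta(16\beta+M_{h-1})\le M_h,\qquad\theta(8\beta+C_{h-1})+\kappa M_h\le C_h . \tag{4.6}$$
The second inequality follows from the first, since $8\beta+C_{h-1}\le\kappa h(16\beta+M_{h-1})$. Also
$$\kappa M_h\le C_h\le32e\kappa\beta H^2\le C\le T.$$

We prove by induction over the nodes that a node $g$ of height $h$ satisfies:

(a) $\mu_g^t\le M_h\Delta_g$ for all $t$;

(b) $Y_g^{t-1}+\ell_g(d_{t-1})\ge-C_h\Delta_g$ at every step $t$;

(c) $Y_g^T\ge(N+T)G_g(\bar d)-C_h\Delta_g$.

Suppose that $g$ has a single piece $j$. Then $G_g$, $\Delta_g$, $\ell_g$ and $\mu_g^t$ are the combinations, with weights $w_{ji}$, of the corresponding objects of earlier nodes. Superadditivity of $\psi$ gives $Y_g^t\ge\sum_iw_{ji}Y_i^t$. So (a)–(c) are inherited.

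Now let $g$ be branching. The nodes it uses have heights at most $h-1$. Write $\Delta=\Delta_g$.

*Proof of (a).* Fix a step $t$ and a piece $j\in J_g$. By the induction hypothesis, (4.3) and (4.6),
$$\hat\mu_j^t\le(16\beta+M_{h-1})(\Delta+\gamma_j)\le\frac{M_h}\theta(\Delta+\gamma_j). \tag{4.7}$$
By (3.7) and (3.2), at any step $l$ the number $S_j$ increases by at most $\hat\ell_j(d_l)\le G_g(d_l)$. Hence, by (4.2),
$$P_j\le-N\gamma_j+\sum_{l<t}G_g(d_l)+G_g(d_{t-1})\le-N\gamma_j+8T\Delta .$$
For the piece $j(g)$, hypothesis (b) and (4.3) give
$$P_g^*\ge P_{j(g)}=\sum_iw_{j(g)i}\big[Y_i^{t-1}+\ell_i(d_{t-1})\big]\ge-C_{h-1}\Delta . \tag{4.8}$$
If $j$ satisfies the condition in (3.4), the last three estimates imply
$$N\gamma_j\le8T\Delta+T\Delta+T(\Delta+\gamma_j).$$
By (3.1), this means $\gamma_j\le\Delta/H$. Then (4.7) gives $\hat\mu_j^t\le M_h\Delta$, and (a) follows from (3.4).

*Proof of (b).* By (3.9), (4.8) and (a), the left side is at least $-(C_{h-1}+\kappa M_h)\Delta\ge-C_h\Delta$.

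*Proof of (c).* Choose $j\in J_g$ with $\bar c_j(\bar d)=G_g(\bar d)$. Since $\bar c_j$ is convex,
$$0\le(N+T)\bar c_j(\bar d)\le N\bar c_j(0)+\sum_t\bar c_j(d_t)\le-N\gamma_j+4T\Delta .$$
So again $\Delta+\gamma_j\le\theta\Delta$. From (3.3), hypothesis (c) and (4.3),
$$S_j^T\ge(N+T)\bar c_j(\bar d)-\nu_j^T-C_{h-1}\sum_iw_{ji}\Delta_i\ge(N+T)G_g(\bar d)-\theta(8\beta+C_{h-1})\Delta .$$
Now (3.8), (a) and (4.6) yield (c). The induction is complete.

By (3.5) and (3.2), step $t$ increases $Y_o$ by at most
$$\ell_o(d_t)=\phi_t(y+d_t)-f(y)-\langle p_o,d_t\rangle .$$
We substitute this in (c) for $g=o$ and use $\Delta_o\le V$. The terms containing $p_o$ cancel, and we obtain (4.4). The left side of (4.5) equals $|\delta_o|\le\frac12\mu_o^t\le\frac12TV$. $\Box$

## 5 Primal step

We need primal points which nearly minimize $\sum_t\phi_t$ and whose steps satisfy (4.1). We do not use a fixed prox-function of $Q$. Following the idea of [5], we increase the weight of a component of the norm whenever the iterates move in it.

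Choose any $V_0\in(0,V]$. It will enter the estimates only under a logarithm. Set
$$x_0=y,\qquad W_i^0=\frac{V_0}{mD^2},\qquad |x|_t^2=\sum_{i=1}^mW_i^t\|B_ix\|_2^2 .$$
Between the two sweeps of step $t$ we compute
$$\begin{aligned}
x_t&=\arg\min_x\Big\{\phi_t(x)+\tfrac12|x-x_{t-1}|_{t-1}^2:\ x\in Q\Big\},\qquad d_t=x_t-y,\\
W_i^t&=W_i^{t-1}\big(1+\|B_iv_t\|_2^2/D^2\big),\qquad i=1,\dots,m.
\end{aligned} \tag{5.1}$$
For the Euclidean ball and for the cube, with their own norms, this takes $O(n)$ operations.

**Lemma 4** *The points (5.1) satisfy*
$$\sum_{t=1}^T\phi_t(x_t)\le Tf^*+\tfrac12V_0 . \tag{5.2}$$
*Further, let*
$$\Theta=mT^2V/V_0,\qquad\beta=\sqrt{2\ln(50m)\log_2(2\Theta)} . \tag{5.3}$$
*If $T\ge87\kappa\beta H^2$, then (4.1) holds with this $\beta$.*

**Proof:**
The update of the weights is chosen so that
$$D^2\sum_i(W_i^t-W_i^{t-1})=|v_t|_{t-1}^2 . \tag{5.4}$$
Let $x^*$ solve (2.1). Since $\|x^*-x_t\|\le D$, identity (5.4) gives
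$$|x^*-x_t|_t^2\le|x^*-x_t|_{t-1}^2+|v_t|_{t-1}^2 .$$
By the optimality condition in (5.1),
$$\begin{aligned}
2\big[\phi_t(x_t)-\phi_t(x^*)\big]&\le|x^*-x_{t-1}|_{t-1}^2-|x^*-x_t|_{t-1}^2-|v_t|_{t-1}^2\\
&\le|x^*-x_{t-1}|_{t-1}^2-|x^*-x_t|_t^2 .
\end{aligned}$$
Summing over $t$ and using (3.6), we get (5.2).

For the second statement we use the following bound (Theorem 3.5 in [18]). If vectors $z_t$ of a Euclidean space satisfy $\sum_t\|z_t\|_2^2\le b^2$, then
$$\mathrm{Prob}\Big\{\Big\|\sum_t\xi_tz_t\Big\|_2\ge R\Big\}\le2e^{-R^2/(2b^2)} .$$
By the union bound over $i$, condition (4.1) holds for every sequence with $\|d_t\|\le D$ and
$$\max_i\sum_{l=1}^T\|B_iv_l\|_2^2\le D^2\log_2(2\Theta). \tag{5.5}$$
It is therefore enough to prove, by induction on $t$, that
$$\max_i\sum_{l\le t}\|B_iv_l\|_2^2\le D^2\log_2\Theta . \tag{5.6}$$

This is clear for $t=0$. Suppose it holds for $t-1$. Since $\|v_t\|\le D$, the sequence $d_1,\dots,d_t,d_t,\dots,d_t$ of length $T$ satisfies (5.5). On this sequence the first $t$ steps of the dual procedure are the actual ones. So (4.5) holds for these steps.

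The optimality condition in (5.1) gives $|v_l|_{l-1}^2\le-\langle\nabla\phi_l,v_l\rangle$. Also $-\langle p_o,d_t\rangle\le f(y-d_t)-f(y)\le V$. Hence, by (5.4) and (4.5),
$$D^2\sum_iW_i^t\le V_0-\langle p_o,d_t\rangle+\tfrac12T^2V\le T^2V .$$
Thus $W_i^t\le\Theta W_i^0$. Since $1+\alpha\ge2^\alpha$ for $\alpha\in[0,1]$, this implies (5.6). $\Box$

## 6 Convergence analysis

One run of $T$ steps moves the center a fraction
$$\tau=\frac T{N+T}=\frac1{10H+2}$$
of the way towards the average of the points $x_t$. The complete method repeats such runs.

**Scheme (6.1)**

1. **Initialization:** Choose $y_0\in Q$, an integer $T\ge3$ and $V_0\in(0,V]$. Set $K=\lceil(10H+2)\ln T\rceil$.

2. **Stages ($l=0,\dots,K-1$):**

   a) Center the circuit at $y=y_l$, and give the variables of Sections 3 and 5 their initial values.

   b) For $t=1,\dots,T$ perform Sweep A, step (5.1) and Sweep B.

   c) Set $y_{l+1}=(1-\tau)y_l+\frac\tau T\sum_{t=1}^Tx_t$.

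**Theorem 2** *Let $f$ be given by a circuit (2.2) of height at most $H$, with at most $r$ pieces per node. Let $Q$ have diameter at most $D$ in the norm (1.2), and let (1.3) hold. Then scheme (6.1) makes $k=KT$ iterations and returns a point $y_K\in Q$ with*
$$f(y_K)-f^*\le\frac{88H^2V}T\,\ln(4rT)\sqrt{2\ln(50m)\,\log_2\frac{2mT^2V}{V_0}}\;=\;\tilde O\Big(\frac{H^3V}k\Big). \tag{6.2}$$

**Proof:**
All points $y_l$ lie in $Q$, and $f(y_l)-f^*\le V$ by (1.3). Take $\beta$ from (5.3) and $C=87\kappa\beta H^2$. If $T<C$, the bound in (6.2) exceeds $V$ and there is nothing to prove.

Otherwise, Lemma 4 allows us to apply Theorem 1 to each stage. Since $y_{l+1}=y_l+\bar d$, inequalities (4.4) and (5.2) give
$$f(y_{l+1})-f^*\le(1-\tau)\big(f(y_l)-f^*\big)+\tau\,\frac{(C+\frac12)V}T .$$
As $(1-\tau)^K\le1/T$, we conclude that
$$f(y_K)-f^*\le(C+\tfrac32)V/T\le88\kappa\beta H^2V/T.\qquad\Box$$

The method does not use the value of $V$. So (6.2) holds with the smallest $V\ge V_0$ which satisfies (1.3).

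We call a circuit a *formula* if each node occurs with a positive weight in at most one piece. Every expression written with sums, positive multiples and maxima, without naming subexpressions, is of this kind.

**Corollary 1** *If $f$ is given by a formula of size $s$ and arbitrary height, then (6.2) can be achieved with $H\le1+\log_2s$ and $r\le s$. An iteration costs $O(s+n)$ operations, two matrix-vector products and one step (5.1).*

**Proof:**
The nodes form a tree. Join each node which has children to one child with the largest subtree. This partitions the tree into *heavy paths*. Leaving a heavy path at least halves the size of the subtree, so every chain meets at most $1+\log_2s$ heavy paths.

Let $g_1,\dots,g_l$ be a heavy path, listed from the top. Write the pieces of $g_i$ as
$$c_j=c_j'+\omega_jf_{g_{i+1}}, \tag{6.3}$$
with $\omega_j=0$ if $i=l$. The functions $c_j'$ involve only the top nodes of other heavy paths. For $i<l$, exactly one piece $j_i$ of $g_i$ has $\omega_{j_i}>0$. Put
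$$\pi_1=1,\quad R_1=0,\qquad\pi_{i+1}=\pi_i\omega_{j_i},\quad R_{i+1}=R_i+\pi_ic_{j_i}' .$$
Then
$$f_{g_1}=\max\{R_i+\pi_ic_j':\ 1\le i\le l,\ j\in J_{g_i},\ \omega_j=0\}.$$
The functions $R_i$ are computed by non-branching nodes. So each heavy path needs at most one branching node, and the new circuit has size $O(s)$. Its rows are multiples of the rows of $A$. It computes the same function $f$, so $V$ is unchanged. $\Box$

## 7 Formulas with arbitrary convex atoms

Theorem 2 places no restriction on the slopes of the pieces, and it depends only logarithmically on their number. This allows us to treat atoms which are neither piecewise linear nor globally Lipschitz.

An *expression* is a rooted tree with $s$ vertices. Its leaves compute the entries of $Ax+b$. Each inner vertex $g$ applies a known convex function
$$h_g:R^{q_g}\to R\cup\{+\infty\},\qquad q_g\le q,$$
called an *atom*, to the values of its children. The atom must be non-decreasing in every argument which is not a leaf. This is the composition rule of [8].

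Long sums, maxima, $\ell_p$-norms and log-sum-exp functions are all trees of atoms with $q=2$. The work spent on the known atoms is not counted in this section; we count the products with $A$ and $A^T$.

Let $\Omega=\{y+d:\ y\in Q,\ \|d\|\le D\}$. We need a crude assumption of numerical stability. Its constant will appear only under logarithms.

**Assumption 1** *There are a known number $\Gamma\ge2$ and known sets $K_g\subseteq[-\Gamma,\Gamma]^{q_g}$ with the following properties.*

*(i) At each point of $K_g$, the atom $h_g$ is finite and has a subgradient of $\ell_1$-norm at most $\Gamma$.*

*(ii) Suppose the expression is evaluated at $x\in\Omega$ with an additive error of at most $\eta\le1/\Gamma$ in each atom. Then the arguments of every atom $h_g$ lie in $K_g$, and the result differs from $f(x)$ by at most $\Gamma\eta$.*

When an atom is replaced by a maximum of tangents, each of its children occurs in many pieces. So Corollary 1 does not apply, and we reduce the height in another way.

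**Lemma 5** *Let a circuit have at most $s$ nodes, each used by at most one other node, and at most $r$ pieces per node. Let all positive weights have the form $\rho^i$, with a fixed $\rho>1$ and integers $|i|\le I$. Then the same function has a circuit of height at most $(2+\log_2s)^2$, with at most $\max\{r,(2sI+2)^2\}$ pieces per node. Its non-zero rows are rows of the original circuit.*

**Proof:**
Take a heavy path $g_1,\dots,g_l$ and write its pieces as in (6.3). Since $\omega_j\ge0$,
$$f_{g_1}=\max_{j_1,\dots,j_l}\ \sum_{i=1}^l\omega_{j_1}\cdots\omega_{j_{i-1}}\,c_{j_i}',\qquad j_i\in J_{g_i}.$$
For an interval $[a,b]$ of indices and a number $u\ge0$, define
$$\Psi_{a,b,u}=\max\Big\{\sum_{i=a}^b\omega_{j_a}\cdots\omega_{j_{i-1}}\,c_{j_i}'\ :\ \omega_{j_a}\cdots\omega_{j_b}=u\Big\}.$$
We keep only the attainable values of $u$. There are at most $2sI+2$ of them.

The last weight of the path is zero, so $f_{g_1}=\Psi_{1,l,0}$. The function $\Psi_{a,a,u}$ is a maximum of at most $r$ functions $c_j'$. For $a<b$ and $c=\lfloor(a+b)/2\rfloor$,
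$$\Psi_{a,b,u}=\max_{u'u''=u}\big\{\Psi_{a,c,u'}+u'\,\Psi_{c+1,b,u''}\big\}.$$
These are nodes of the form (2.2). Each heavy path contributes at most $1+\lceil\log_2s\rceil$ to the height, and a chain meets at most $1+\log_2s$ heavy paths. $\Box$

**Theorem 3** *Let $f$ be given by an expression of any depth, with atoms of at most $q$ variables, which satisfies Assumption 1. Let $Q$ have diameter at most $D$ in the norm (1.2), and let (1.3) hold with a known $V$. Then for every $\epsilon\in(0,V]$ a deterministic method finds $x\in Q$ with $f(x)-f^*\le\epsilon$ using*
$$\tilde O(qV/\epsilon)$$
*multiplications by $A$ and $A^T$. The hidden factor is a fixed power of $\ln\big(2+sqm\Gamma(1+V)/\epsilon\big)$.*

**Proof:**
Put
$$\eta=\frac{\min\{1,\epsilon/4\}}{\Gamma},\qquad\zeta=\frac\eta{2q\Gamma^2}.$$
Cover $[-\Gamma,\Gamma]^{q_g}$ by a grid of cubes with side $\zeta$. In each cube which meets $K_g$, choose a point of $K_g$ and take the affine minorant of $h_g$ provided by property (i). We get at most $r=(2\Gamma/\zeta+1)^q$ minorants. On $K_g$ their maximum differs from $h_g$ by at most $2\Gamma\zeta$.

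By monotonicity, the coefficients of the non-leaf arguments in these minorants are non-negative. Replace such a coefficient by zero if it is smaller than $\zeta$. Otherwise round it down to an integer power of $1+\zeta$. Each coefficient changes by at most $\Gamma\zeta$. So on $K_g$ the resulting maximum $\tilde h_g$ satisfies
$$|\tilde h_g-h_g|\le2\Gamma\zeta+q\Gamma^2\zeta\le\eta .$$

Replace every atom by $\tilde h_g$, and call the new objective $\tilde f$. Let $x\in\Omega$. Applying property (ii) vertex by vertex, we see that all arguments in the evaluation of $\tilde f(x)$ lie in the sets $K_g$. Hence $|\tilde f(x)-f(x)|\le\epsilon/4$. In particular, $\tilde f$ satisfies (1.3) with $2V$ in place of $V$.

The function $\tilde f$ is given by a circuit whose rows are known linear combinations of the rows of $A$. This circuit satisfies the conditions of Lemma 5 with $I=O(\zeta^{-1}\ln(\Gamma/\zeta))$. After the transformation,
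$$H=O(\ln^2(2s)),\qquad\ln r=O\big(q\ln(s\Gamma/\zeta)\big).$$
Apply Theorem 2 with $V_0=V$ and $T=\tilde O(qV/\epsilon)$. It gives an $\frac\epsilon2$-solution for $\tilde f$, which is an $\epsilon$-solution for $f$. Each iteration needs two products, and each stage needs one more. $\Box$

The dependence on $\epsilon$ in Theorem 3 cannot be improved beyond logarithms. Consider $f(x)=\|Ax-b\|_2$ on the unit Euclidean ball, where $A$ has spectral norm at most 1 and the system $Ax=b$ has a solution in the ball. This is an expression with $q=2$, $V=2$ and $\Gamma$ polynomial in the dimension. By [14], for every deterministic method using $k$ products there is such a system, of dimension $O(k)$, on which the residual is at least a constant multiple of $1/k$.

## 8 Minimizing a function with quadratic growth

For strongly convex problems, [17] obtains the rate $O(1/k^2)$. Since our estimates are local, the corresponding result follows by restarts. Denote by $X^*$ the solution set of (2.1).

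**Corollary 2** *Let $f$ be $L$-Lipschitz on $\Omega$, and let*
$$f(x)-f^*\ge\tfrac\sigma2\,\mathrm{dist}(x,X^*)^2,\qquad x\in Q,$$
*both in the norm (1.2), with $L$ and $\sigma>0$ known. For a circuit of height at most $H$, an $\epsilon$-solution can be found in*
$$\tilde O\Big(H^3\Big(1+\frac L{\sqrt{\sigma\epsilon}}\Big)\Big)$$
*iterations, with the steps (5.1) taken over intersections of $Q$ with balls of this norm. For a formula the factor $H^3$ can be dropped. For an expression under Assumption 1, the number of products satisfies the same bound with $q$ in place of $H^3$.*

**Proof:**
Suppose we have $y\in Q$ with $\mathrm{dist}(y,X^*)\le R$; initially $R=D$. The set $\{x\in Q:\ \|x-y\|\le R\}$ contains a solution and has diameter at most $\min\{2R,D\}$. For this set, (1.3) holds with $V=2LR$.

Minimize $f$ over it to accuracy $\max\{\epsilon,\sigma R^2/8\}$. If this accuracy is $\epsilon$, stop. Otherwise the new point is within $R/2$ of $X^*$, and we continue with $R/2$.

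The number of rounds is logarithmic. In each of them the ratio of $V$ to the accuracy is
$$\min\Big\{\frac{2LR}\epsilon,\frac{16L}{\sigma R}\Big\}\le\frac{\sqrt{32}\,L}{\sqrt{\sigma\epsilon}} .$$
The three bounds follow from Theorem 2, Corollary 1 and Theorem 3. $\Box$

We finish with an example of scheme (6.1). Let $I_1,\dots,I_M$ be overlapping groups which cover $p$ observations. Consider the robust regression problem
$$\min_{\|x\|_\infty\le1}\ \max_{1\le l\le M}\ \sum_{i\in I_l}|\langle a_i,x\rangle-b_i| .$$
The circuit has one node for each absolute value and one for the outer maximum. So $H=2$, $r=\max\{2,M\}$, $m=n$ and $D=2$. Condition (1.3) holds with $V=2L$, where
$$L=\max_l\ \max_{\|d\|_\infty\le1}\ \sum_{i\in I_l}|\langle a_i,d\rangle|$$
is the exact Lipschitz constant of the objective. We need not compute $L$. If $V_0$ is the largest absolute value of an entry of the data matrix, then $1\le V/V_0\le2np$. Theorem 2 gives the rate $\tilde O(L/k)$.

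An iteration consists of three computations.

1. **Dual weights.** Each absolute value computes two exponential weights with its own smoothness parameter, and the outer node computes $M$ weights. This takes $O(\sum_l|I_l|)$ operations.

2. **Primal step.** One product with the transposed data matrix gives $\nabla\phi_t$. The coordinate $x_t^{(i)}$ is obtained by clipping $x_{t-1}^{(i)}-(\nabla\phi_t)^{(i)}/W_i^{t-1}$ to $[-1,1]$.

3. **Parameter update.** One product with the data matrix gives all the numbers $\langle a_i,v_t\rangle$. The new values of $\nu$, $\mu$, $Y$ and $W$ then take $O(n+\sum_l|I_l|)$ operations.

Up to a constant factor, this is the cost of one subgradient of the objective.
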